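# The Price of Projection: Exact Error Exponents for Projected Spectral Forecasting of Sticky Hidden Markov Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The projected spectral hidden Markov model (PSHMM) of Ma and Rodu stabilizes spectral forecasts by projecting each one onto a simplex, and in simulations it nearly matches an oracle that knows the model. We study how far this can hold when regimes are persistent. We consider Gaussian HMMs with one-hot means, fixed isotropic noise level $\sigma$, and symmetric switching probability $\varepsilon\to0$, for which the oracle has risk $O(\varepsilon\log(1/\varepsilon))$.

1. For two states, every two-dimensional PSHMM with the linear kernel and fixed parameters that projects onto the true simplex has risk at least $c\,\varepsilon^{2/(2+\gamma)}$, however it was trained. Here $\gamma\in(0,1/2)$ is an explicit function of $\sigma$.
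2. This exponent is attained. We also find the optimal exponent when the simplex is enlarged by a given margin. Any fixed positive margin, with suitable parameters, restores the oracle's order.
3. For any fixed number of states, PSHMM with the exact moments has risk $\varepsilon^{\beta-\alpha+o(1)}$, for explicit $\alpha<2/3<\beta$.

As $\sigma\to\infty$, the best two-state exponent tends to $4/5$, while the exponent given by the method of moments tends to $0$.

## 1 Introduction

Spectral learning of hidden Markov models (SHMM) replaces likelihood maximization with the method of moments. Hsu et al. (2012) proved finite-sample guarantees for discrete output. Foster et al. (2012) and Rodu (2014) developed a reduced-dimensional version, which extends to continuous output through a kernel. Ma and Rodu (2023) used the linear kernel and found the resulting forecasts unstable in noise. Their remedy, PSHMM, projects each forecast onto the simplex spanned by the state means before feeding it back. It performs close to the oracle in their simulations, and they apply it to regime-switching markets.

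Their stickiest stationary simulation changes state with probability $0.4$ per step. For rare switching there is a precise benchmark: the optimal filter has error of order $\varepsilon\log(1/\varepsilon)$ (Khasminskii and Zeitouni, 1996; Golubev, 2000). In a two-state Gaussian setting, even moving averages lose only a constant factor (Pambukyan and Nersisyan, 2026). Spectral methods are known to fail when the fitted rank is too small (Kulesza et al., 2014). We know of no earlier risk bound for PSHMM.

We show that PSHMM loses a power of $\varepsilon$ even with the correct rank and exact moments. For two states, no other choice of the moment parameters avoids such a loss. The reason is that, near a vertex, the recursion multiplies the weight of a competing state by a ratio of Gaussian variables. When the ratio is negative, the projection erases the evidence gathered so far. Detecting a switch then requires an unbroken run of positive ratios.

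Two classical ideas enter the proofs. Exponents defined by an equation $\mathrm E R^s=1$ come from the theory of random recursions (Kesten, 1973; Goldie, 1991). Our bound on fractional moments adapts the conjugate-function argument behind Kolmogorov's inequality and the theorem of Helson and Szegő (1960); see Garnett (1981).

The rest of this section describes the model and the algorithm. Section 2 proves the lower bound, and Section 3 gives the matching construction. Section 4 treats the exact moments, and Section 5 contains a discussion. The lemmas are proved in the supplemental materials.

### 1.1 The sticky Gaussian HMM

Let $h_t$ be a stationary Markov chain on $\{1,\dots,S\}$. Its transition matrix $\mathbf T$ has diagonal entries $1-\varepsilon$ and off-diagonal entries $\varepsilon/(S-1)$. We observe
$$X_t=e_{h_t}+\sigma Z_t\in\mathbb R^S,$$
where the $Z_t$ are i.i.d. standard Gaussian vectors. This is the Gaussian simulation design of Ma and Rodu (2023), after an exact SVD step has removed the pure-noise coordinates. We write $\mathrm P_i,\mathrm E_i$ when the inputs are i.i.d. $N(e_i,\sigma^2I)$.

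A forecast $\hat x_t$ depends on $X_1,\dots,X_{t-1}$. Its *risk* is
$$\mathcal R=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathrm E\|\hat x_t-e_{h_t}\|^2 ,$$
which is the mean squared forecast error minus the noise variance $S\sigma^2$.

The oracle has risk $O(\varepsilon\log(1/\varepsilon))$. Indeed, guessing the state from the largest coordinate of the average of the last $n=\lceil4\sigma^2\log(1/\varepsilon)\rceil$ observations fails with probability at most $n\varepsilon+Se^{-n/(4\sigma^2)}$.

### 1.2 Projected spectral forecasting

A PSHMM of dimension $S$ is specified by an invertible matrix $\hat M$ of state means and by moment parameters $\hat\mu,\hat\Sigma,\hat K$. The map $w\mapsto\hat K(w)$ is linear. Put $\hat C(w)=\hat K(w)\hat\Sigma^{-1}$ and $\hat c_\infty^\top=\hat\mu^\top\hat\Sigma^{-1}$. Starting from a point $\hat w_1$ of the probability simplex, the algorithm computes
$$w_t=\hat M^{-1}X_t,\qquad \hat w_{t+1}=\mathrm{Proj}\left(\frac{\hat C(w_t)\hat w_t}{\hat c_\infty^\top\hat C(w_t)\hat w_t}\right),\qquad \hat x_t=\hat M\hat w_t, \tag{1}$$
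where $\mathrm{Proj}$ is Euclidean projection onto the simplex.

Throughout, $x_+=\max(x,0)$, $x_-=\max(-x,0)$, and $[x]_I$ is the point of an interval $I$ nearest to $x$. Positive constants $c,C$ may change from line to line. They may depend on $\sigma$, $S$ and fixed exponents, but not on $\varepsilon$ or on the PSHMM. We always take $\varepsilon$ sufficiently small.

## 2 A Lower Bound for All Parameter Values

### 2.1 Assumptions

In Sections 2 and 3, $S=2$. For $m\in[0,1]$, let $\mathcal P(m)$ be the class of recursions (1) with the following properties.

- **Fixed parameters.** The parameters do not change during forecasting. They are otherwise arbitrary and may depend on $\sigma$ and $\varepsilon$. By conditioning, this covers any training procedure run on independent data.
- **Well-defined updates.** For each $\hat w_t$ in the simplex, the denominator in (1) is not identically zero as a function of $w_t$.
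- **Margin $m$.** Both columns of $\hat M$ lie within max-norm distance $m$ of the segment $[e_1,e_2]$.

Projection onto the true simplex is included in $\mathcal P(0)$. Define $\gamma\in(0,1/2)$ by
$$\cot(\pi\gamma)=\frac{2\chi\int_0^1e^{\chi\tau^2}d\tau}{e^{-\chi}+2\chi\int_0^1e^{-\chi\tau^2}d\tau},\qquad \chi=\frac1{4\sigma^2}. \tag{2}$$

### 2.2 Ratios of Gaussian variables

The first lemma says that, up to order $\gamma$, no ratio of linear forms can have large positive moments under state 1 while its reciprocal has large positive moments under state 2. It also says that $\gamma$ is the exact threshold. Write
$$\Theta=\frac{X^{(1)}+X^{(2)}}{X^{(1)}-X^{(2)}}.$$

**Lemma 1.**

*(a) Let $a,b\in\mathbb R^2$ be nonzero and $R=a\cdot X/b\cdot X$. There is a $\lambda$ with $c|a|/|b|\le\lambda\le C|a|/|b|$ such that*
$$\mathrm E_1R_+^\gamma\le\lambda^\gamma,\qquad \mathrm E_2(1/R)_+^\gamma\le\lambda^{-\gamma}.$$

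*(b) For each $s\in(\gamma,1)$ there is a $\delta>0$ such that $R=(\Theta+\delta)/(\Theta-\delta)$ satisfies $\mathrm E_1R_+^s>1$ and $\mathrm E_1\log|R|>0$.*

The proof expresses $\mathrm E_1R_+^s$ through the Poisson formula. This reduces an inequality over all ratios to a single inequality in one real variable.

Let $\mathrm P_0$ be the law $N(0,I)$. The direction of $X$ has a smooth positive density under each of $\mathrm P_0,\mathrm P_1,\mathrm P_2$. Hence there is a $\kappa\ge1$ such that $\mathrm P_i(E)\le\kappa\mathrm P_j(E)$ for all $i,j$ and all events $E$ determined by the direction of a single input. Under $\mathrm P_0$, ratios of linear forms are Cauchy.

**Lemma 2.** *Let $b\neq0$, $R=a\cdot X/b\cdot X$, $\rho=|a|/|b|$ and $x>0$.*

*(a) If $\mathrm P_0(|R|\le x)\ge1/4$, then $\rho\le4x$.*

*(b) If $k=\mathrm P_0(R>0)\le1/2$, then $\mathrm P_0(R>x)\ge 2k\rho/(\pi(x+\rho))$.*

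*(c) $\mathrm P_0(R<-x)\le(2\rho/x)\,\mathrm P_0(R<0)$.*

### 2.3 The lower bound

The idea is that small risk forces the recursion to have an approximate fixed point near each vertex. The multipliers at these two points are then reciprocal. By Lemma 1, one of the two points is slow to leave.

**Theorem 1.** *Let $S=2$ and $\sigma>0$. There is a $c>0$ such that, for all small $\varepsilon$ and all $m\in[0,1]$, every member of $\mathcal P(m)$ has*
$$\mathcal R\ \ge\ c\,\varepsilon\,\max\{m,\varepsilon^{1/(2+\gamma)}\}^{-\gamma}.$$
*In particular, $\mathcal R\ge c\,\varepsilon^{2/(2+\gamma)}$ when $m=0$.*

**Proof.** Put $H_t=1\{h_t=1\}$ and $q_t=(1+\hat x_t^{(1)}-\hat x_t^{(2)})/2$. Then $\|\hat x_t-e_{h_t}\|^2\ge2(q_t-H_t)^2$. As $\hat w_t$ ranges over the simplex, $q_t$ ranges over an interval $I=[l,l']\subset[-m,1+m]$. If $l=l'$, then $\mathcal R\ge1/2$ and we are done.

Otherwise $q_t$ is an invertible affine function of $\hat w_t^{(1)}$. The first coordinate of $\mathrm{Proj}(u)$ is $[(1+u_1-u_2)/2]_{[0,1]}$, so (1) becomes
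$$q_{t+1}=[F(q_t,X_t)]_I,\qquad F(q,x)=\frac{a(q)\cdot x}{b(q)\cdot x}.$$
Here $a,b:\mathbb R\to\mathbb R^2$ are affine and $b\ne0$ on $I$.

Let $r=\mathcal R$ and $\eta=\sqrt r+m$. It suffices to prove
$$r\eta^\gamma\ge c\varepsilon. \tag{3}$$
Given $h_{t-1}$, the variable $H_t$ is independent of $q_t$ and has variance $\varepsilon(1-\varepsilon)$. Thus $r\ge\varepsilon$. Inequality (3) is therefore immediate unless $\eta$ is below a small constant and $r\le\varepsilon^{2/3}$. We assume both.

*Step 1: a quiet point from which the recursion escapes quickly.* Let $n=\lceil256\kappa r/\varepsilon\rceil$. Then $n\le Cr/\varepsilon$ and $n\varepsilon\le1/2$. For the recursion $q^{(0)}=q,q^{(1)},\dots$ with i.i.d. inputs, define
$$g(q)=\mathrm P_1\big(q^{(j)}\le\tfrac12\text{ for all }0\le j<n\big),\qquad \ell(q)=\sum_{j=0}^2\mathrm E_2\,(q^{(j)})^2 .$$
Let $\nu$ be the average, over $2\le t\le T$ with $T$ large, of the law of $q_t$ given $h_{t-1}=2$.

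The event $\{h_{t-1}=2,\ h_t=\dots=h_{t+n-1}=1\}$ has probability at least $\varepsilon/4$. The windows $[t,t+n-1]$ on which it occurs are disjoint. A window on which $q$ stays at most $1/2$ contributes at least $n/4$ to $\sum(q_t-H_t)^2$. Hence $\nu(g)\,n\varepsilon/16\le r$, so $\nu(g)\le1/(16\kappa)$.

Similarly, the events $\{h_{t-1}=\dots=h_{t+2}=2\}$ give $\frac12(1-\varepsilon)^3\nu(\ell)\le3r$, so $\nu(\ell)\le8r$. By Markov's inequality there is a $q^\circ\in I$ with
$$g(q^\circ)<\frac1{4\kappa},\qquad \ell(q^\circ)<16r. \tag{4}$$
In particular $|q^\circ|\le4\eta$, $|l|\le4\eta$ and $l'>1/2$.

*Step 2: approximate fixed points.* We claim that some $q_0\in\{q^\circ,l\}$ satisfies
$$\mathrm E_0\,[F(q_0,X)]_I^2\le Cr,\qquad \mathrm P_0(F(q_0,X)>l)\ge c/n. \tag{5}$$
If $\mathrm P_2(F(q^\circ,X)\le l)\le1/2$, take $q_0=q^\circ$. Otherwise take $q_0=l$. In that case $\mathrm E_2[F(l,X)]_I^2\le2\ell(q^\circ)$, and
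$$\frac1{4\kappa}>g(q^\circ)\ge\frac1{2\kappa}\Big(1-n\,\mathrm P_1(F(l,X)>l)\Big).$$
Changing measure to $\mathrm P_0$ gives (5) in both cases.

Apply Lemma 2 to $G=F(q_0,X)-l$, with $\rho=|a(q_0)-lb(q_0)|/|b(q_0)|$ and $k=\mathrm P_0(G>0)$.

- If $k>1/2$, then (5) and Markov's inequality give $\mathrm P_0(0<G\le C\eta)\ge1/4$. By part (a), $\rho\le C\eta$.
- If $k\le1/2$, note that $G>1$ implies $[F]_I>1/2$. Part (b) and (5) give $\rho/(1+\rho)\le Cnr\le Cr^2/\varepsilon\le C\sqrt r$. Again $\rho\le C\eta$.

Thus $|a(q_0)|\le C\eta|b(q_0)|$. Put $\bar a=b-a$. Exchanging the two states yields a point $q_1\in I$ with $|1-q_1|\le4\eta$ and $|\bar a(q_1)|\le C\eta|b(q_1)|$. The vectors $\bar a_0=\bar a(q_0)$ and $a_1=a(q_1)$ are therefore nonzero, and
$$|a(q_0)|\le C\eta|\bar a_0|,\qquad|\bar a(q_1)|\le C\eta|a_1|. \tag{6}$$

*Step 3: the slow vertex.* Apply Lemma 1(a) to $R=a_1\cdot X/\bar a_0\cdot X$. If $\lambda\le1$, then
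$$\mathrm E_1R_+^\gamma\le1,\qquad|a_1|\le C|\bar a_0|. \tag{7}$$
If $\lambda>1$, the same statement holds with the states exchanged. We may therefore assume (7), and we normalize $|\bar a_0|=1$.

Since $a$ and $\bar a$ are affine, (6) gives $a(q)=qa_1+O(\eta)$ and $\bar a(q)=(1-q)\bar a_0+O(\eta)$ on $I$. Fix $q\in I$ with $q\le1/2$ and set $o=q_+/(1-q_+)$. The odds $O=F/(1-F)$ of $F=F(q,X)$ equal $a(q)\cdot X/\bar a(q)\cdot X$. Since $q\ge-\eta$,
$$|O-oR|\le\frac{C\eta|X|^2}{|\bar a(q)\cdot X|\,|\bar a_0\cdot X|}.$$
Because $2\gamma<1$ and $|\bar a(q)|\ge1/4$, Cauchy–Schwarz gives
$$\mathrm E_1|O-oR|^\gamma\le C\eta^\gamma. \tag{8}$$

*Step 4: an approximate supermartingale.* Let $\Phi(z)=z-z^2/2$ on $[0,1]$ and $\Phi(z)=1/2$ for $z>1$. Define
$$V(o)=\Phi(o_+^\gamma)+\min\{(-o-\tfrac12)_+,\tfrac12\},\qquad o\in\mathbb R.$$
This function is $\gamma$-Hölder. For $z\in[0,1]$ and $z'\ge0$, concavity and a direct check at $z'=0$ give
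$$\Phi(z')\le\Phi(z)+\Phi'(z)(z'-z)-\tfrac12z^2\,1\{z'=0\}.$$
Take $z=o^\gamma$ and $z'=o^\gamma R_+^\gamma$. Use (7), and bound the second term of $V$ by Lemma 2(c). For $0\le o\le1$ we obtain
$$\mathrm E_1V(oR)\le V(o)-\big(\tfrac12o^{2\gamma}-Co\big)\,\mathrm P_1(R<0).$$
As $2\gamma<1$, the right side is at most $V(o)$ for $o\le o_*$, where $o_*\in(0,1]$ is a constant.

Set $v(q)=V(q/(1-q))$, with $v(1)=1/2$. This function vanishes on $[-1,0]$ and is nondecreasing on $[-1,\infty)$. Hence $v([F]_I)\le v(F)+v(l)$, and $v(l)\le v(q^\circ)\le C\eta^\gamma$. Combining these facts with (8),
$$\mathrm E_1v([F(q,X)]_I)\le v(q)+C\eta^\gamma\qquad\text{for }q\in I,\ q\le q_*:=\frac{o_*}{1+o_*}.$$

Start at $q^\circ$ and stop on first exceeding $q_*$. By (4), this happens within $n$ steps with probability at least $3/4$. Optional stopping gives $\frac34v(q_*)\le C(n+1)\eta^\gamma$. Since $n\le Cr/\varepsilon$, this is (3). ∎

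## 3 Attaining the Lower Bound

### 3.1 Motivation and construction

Theorem 1 suggests placing the fixed points slightly inside the projection interval. A small negative weight is then preserved, and evidence can accumulate until it reaches the boundary. If the interval cannot be enlarged, this costs a bias, which we balance against the detection delay.

Let $\bar m=\max\{m,\varepsilon^{1/(2+\gamma)}\}$ and $J=[-\bar m,1+\bar m]$. For small constants $\delta,\omega>0$ specified below, define
$$p_{t+1}=\left[\frac{\omega+(1-\omega)y_t}{1+\omega}\right]_J,\qquad y_t=\frac{p_tR_t}{p_tR_t+1-p_t},\qquad R_t=\frac{\Theta_t+\delta}{\Theta_t-\delta}. \tag{9}$$
Here $\delta$ will not depend on $\varepsilon$, while $\omega$ will. Set $\hat w_t^{(1)}=(p_t+\bar m)/(1+2\bar m)$, and let $\hat M$ have columns $(1+m,-m)^\top$ and $(-m,1+m)^\top$.

Before clipping, $\hat w_{t+1}^{(1)}$ is a ratio of two forms that are bilinear in $(\hat w_t,w_t)$. We can therefore choose a linear $\hat C$ that realizes (9) with $\hat c_\infty=(1,1)^\top$, by taking $\hat\mu=(\frac12,\frac12)^\top$, $\hat\Sigma=I/2$ and $\hat K=\hat C/2$. The denominator never vanishes identically, because the two linear forms in $R_t$ are independent. Thus (9) belongs to $\mathcal P(m)$. Its forecast is $(q_t,1-q_t)$, with $|q_t-p_t|\le\bar m-m$.

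### 3.2 The upper bound

We need an elementary large-deviation fact.

**Lemma 3.** *Let $R_j$ be i.i.d., with $\mathrm E(R_1)_+^{s'}>1$ for some $0<s'<s$. Then*
$$\sup_{N\ge1,\ \Lambda\ge1}\Lambda^s\,\mathrm P(R_1,\dots,R_N>0,\ R_1\cdots R_N\ge\Lambda)=\infty.$$

**Theorem 2.** *Let $S=2$, $\sigma>0$ and $s>\gamma$. There is a $C$ such that, for all small $\varepsilon$ and all $m\in[0,1]$, some member of $\mathcal P(m)$ has*
$$\mathcal R\le C\,\varepsilon\log(1/\varepsilon)\,\max\{m,\varepsilon^{1/(2+\gamma)}\}^{-s}.$$
*Consequently, $\inf_{\mathcal P(0)}\mathcal R=\varepsilon^{2/(2+\gamma)+o(1)}$. For fixed $m>0$, $\inf_{\mathcal P(m)}\mathcal R=O(\varepsilon\log(1/\varepsilon))$.*

**Proof.** Choose $s'\in(\gamma,\min\{s,1\})$, and take $\delta$ from Lemma 1(b) for $s'$. Since $\mathrm E_1\log|R|>0$, there is an $s_0\in(0,1)$ with $\vartheta:=\mathrm E_1|R|^{-s_0}<1$. Put $2\omega=\varepsilon^{1/s_0}$. Exchanging the states maps $(p,R)$ to $(1-p,1/R)$, so it suffices to study inputs from state 1.

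In terms of the odds $o=p/(1-p)$, one step multiplies by $R$, applies $\psi(o)=(o+\omega)/(1+\omega o)$, and clips. The map $\psi$ preserves $[-1,1]$ and its complement, and it commutes with $o\mapsto1/o$. It satisfies $|\psi(o)-o|\le2\omega$ on $[-1,1]$ and $\psi(o)\ge\max\{o,\omega\}$ on $[0,1]$. Clipping sends $(-1,-o_0)$ to $-o_0$, where $o_0=\bar m/(1+\bar m)$, and acts symmetrically on $1/o$.

*Step 1: time to reach the correct side.* Let $\tau$ be the first time that $p>1/2$, equivalently $|o|>1$. From any $p\le1/2$, we follow three stages, stopping if $\tau$ occurs.

(i) With probability at least $c$, the next $R$ has the sign of $o$. Then $o\ge\omega$.

(ii) Restart the clock and write $\Pi_j=|R_1\cdots R_j|$. Fix $0<c'<\mathrm E_1\log|R|$. The series $\sum_{j\ge1}e^{c'j}/\Pi_j$ converges almost surely. It has the independent factor $1/|R_1|$, and $R_1$ is unbounded, so it is at most $1/4$ with positive probability. On this event, as long as $|o|<o_0$, the odds after $j$ steps have modulus at least
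$$\Pi_j\Big(\omega-2\omega\sum_{i\le j}\Pi_i^{-1}\Big)\ge\omega e^{c'j}.$$
Thus $|o|\ge o_0$ within $C\log(1/\varepsilon)$ steps. With probability at least $c$, the next $R$ has the sign of $o$ and $|R|\ge1$. Then $o\ge o_0$.

(iii) By Lemma 3 there are constants $N$ and $\Lambda>1$ such that, with probability at least $\Lambda^{-s}$, a block of $N$ ratios is positive with product at least $\Lambda$. A run of $\lfloor\log(1/o_0)/\log\Lambda\rfloor+1$ such blocks forces $\tau$ to occur. The run has probability at least $c\,\bar m^s$.

By the strong Markov property, $\mathrm P_1(\tau\le C\log(1/\varepsilon))\ge c\,\bar m^s$ from every starting point. Hence the mean hitting time $\bar\tau(p)$ is at most
$$D:=C\,\bar m^{-s}\log(1/\varepsilon).$$

*Step 2: average loss.* Let $W_1(p)=\min\{1/|o|,1\}^{s_0}$. Then $(1-p)^2\le4W_1(p)$ on $J$. Writing $p'$ for the next value, the properties of $\psi$ give
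$$\mathrm E_1W_1(p')\le\vartheta W_1(p)+\varepsilon\qquad\text{for }p>1/2.$$
Set $D'=2D/(1-\vartheta)$ and $L_1=\bar\tau+\frac{1+\vartheta}2D'W_1$, where $\bar\tau=0$ for $p>1/2$. Then $L_1\le D'W_1\le D'$.

For $p\le1/2$ we have $W_1(p)=1$ and $\mathrm E_1L_1(p')\le L_1(p)-1$. For $p>1/2$,
$$\mathrm E_1L_1(p')\le D'(\vartheta W_1(p)+\varepsilon)=L_1(p)-DW_1(p)+D'\varepsilon.$$
Define $W_2(p)=W_1(1-p)$ and $L_2(p)=L_1(1-p)$. A switch has probability $\varepsilon$ and raises $L$ by at most $D'$. Therefore
$$\mathrm EL_{h_{t+1}}(p_{t+1})\le\mathrm EL_{h_t}(p_t)-\mathrm EW_{h_t}(p_t)+2D'\varepsilon .$$

Summing over $t$ shows that the long-run average of $\mathrm E(p_t-H_t)^2$ is at most $8D'\varepsilon$. Thus $\mathcal R\le32D'\varepsilon+4(\bar m-m)^2$. If $\bar m>m$, then $\bar m^2=\varepsilon\bar m^{-\gamma}\le\varepsilon\bar m^{-s}$. This proves the bound. The statement for $m=0$ follows by letting $s\downarrow\gamma$ and using Theorem 1. ∎

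## 4 PSHMM with Exact Moments

### 4.1 The population recursion

We now allow any fixed $S\ge2$ and give PSHMM the quantities that it is designed to estimate:
$$\hat M=I,\qquad\hat\mu=\mathbf 1/S,\qquad\hat\Sigma=\mathbf T/S,\qquad\hat K(w)=\mathbf T\,\mathrm{diag}(w)\,\mathbf T/S.$$
Then $\hat C(w)=\mathbf T\,\mathrm{diag}(w)$ and $\hat c_\infty=\mathbf 1$. Writing $p$ for $\hat w_t$, and $X_l$ for the coordinates of the current input, one step of (1) is
$$p'=\mathrm{Proj}(\mathbf Ty),\qquad y_l=\frac{X_l\,p_l}{X\cdot p}. \tag{10}$$

For a standard Gaussian scalar $Z$ and $|s|<1$, let
$$\varphi(s)=\tfrac12\,\mathrm E|\sigma^{-1}+Z|^s\ \mathrm E|Z|^{-s}.$$
This function is log-convex, equals $1/2$ at $0$, and diverges at $\pm1$. So there are unique $\alpha,\beta\in(0,1)$ with
$$\varphi(\alpha)=\varphi(-\beta)=1.$$
Without the shift $\sigma^{-1}$, the function would be $\varphi_0(s)=1/(2\cos(\pi s/2))$. Since $|\sigma^{-1}+Z|$ is stochastically larger than $|Z|$, we have $\varphi(-s)<\varphi_0(s)<\varphi(s)$ for $0<s<1$. It follows that $\alpha<2/3<\beta$, and both tend to $2/3$ as $\sigma\to\infty$.

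### 4.2 The exact exponent

The next lemma shows that, up to $\varepsilon^{o(1)}$ factors, the recursion leaves a wrong vertex at rate $\varepsilon^\alpha$ and the correct vertex at rate $\varepsilon^\beta$. Let $A_j=\{p:p_l\le\varepsilon\text{ for all }l\ne j\}$.

**Lemma 4.** *Run (10) under $\mathrm P_i$. Put $\theta_j=\beta$ if $j=i$, and $\theta_j=\alpha$ otherwise.*

*(a) Let $0<s<\theta_j$ and $V_j(p)=\sum_{l\ne j}p_l^s$. There are constants $\vartheta<1$ and $c_0\in(0,1/2)$ such that $\mathrm E_iV_j(p')\le\vartheta V_j(p)+S\varepsilon^s$ whenever $p_j\ge1-c_0$.*

*(b) For each $c_1>0$ there is a $c>0$ such that $\mathrm P_i(p'\in A_j)\ge c$ whenever $p_j\ge c_1$.*

*(c) Let $j\ne k$, $i\in\{j,k\}$ and $s>\theta_j$. From any point of $A_j$, the recursion visits $A_k$ within $C\log(1/\varepsilon)$ steps with probability at least $c\varepsilon^s$.*

**Theorem 3.** *For fixed $S\ge2$ and $\sigma>0$, the recursion (10) has risk $\mathcal R=\varepsilon^{\beta-\alpha+o(1)}$ as $\varepsilon\to0$.*

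**Proof.** *Lower bound.* Fix $0<s<\alpha$ and $s'>\beta$. Let $n=\lfloor c_2\varepsilon^{-s}\rfloor$ for a small constant $c_2$. Consider a window of $2n+1$ steps on which the hidden state is constant, say equal to $i$. Each window has this property with probability at least $1/2$.

Some coordinate of $p$ is always at least $1/S$. By Lemma 4(b) and (c), from any point the recursion visits $\bigcup_{k\ne i}A_k$ within $C\log(1/\varepsilon)$ steps with probability at least $c\varepsilon^{s'}$. Repeating such trials, it does so in the first $n$ steps with probability at least $cn\varepsilon^{s'}/\log(1/\varepsilon)$.

If $p_k<1-c_0$, then $V_k(p)\ge c_0^s$. By Lemma 4(a) and optional stopping, the recursion started in $A_k$ keeps $p_k\ge1-c_0$ for $n$ further steps with probability at least $1-C(n+1)\varepsilon^s\ge1/2$. Each such step has loss at least $1/4$. Averaging over disjoint windows gives
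$$\mathcal R\ge c\,\varepsilon^{s'-s}/\log(1/\varepsilon).$$

*Upper bound.* Now fix $s>\alpha$ and $0<s'<\beta$, and define $V_j$ with exponent $s'$. By Lemma 4(b) and (c), the mean hitting time of $A_i$ under $\mathrm P_i$ is at most $D=C\varepsilon^{-s}\log(1/\varepsilon)$ from every point.

Say that the recursion becomes *locked* when it enters $A_{h_t}$. It stays locked until the hidden state changes or the weight of that state falls below $1-c_0$. Let $v_t$ be the expectation of $V_{h_t}(\hat w_t)1\{\text{locked at }t\}$. Lemma 4(a) gives $v_{t+1}\le\vartheta v_t+2S\varepsilon^{s'}$, so $v_t\le C\varepsilon^{s'}$. By the same lemma and Markov's inequality, a lock is lost at any given step with probability at most $C\varepsilon^{s'}$.

Divide the unlocked times into stretches. Each begins at time 1, at the loss of a lock, or at a switch, and ends at the next lock or switch. Stretches begin at rate at most $C\varepsilon^{s'}$, and each has conditional mean length at most $D$. The loss is at most $2$ when unlocked and at most $2V_{h_t}$ when locked. Hence
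$$\mathcal R\le C\varepsilon^{s'-s}\log(1/\varepsilon).$$
Letting $s\to\alpha$ and $s'\to\beta$ in both bounds completes the proof. ∎

Table 1 gives rounded values of the exponents.

| $\sigma$ | $\alpha$ | $\beta$ | Exact moments, any $S$: $\beta-\alpha$ | Best in $\mathcal P(0)$, $S=2$: $2/(2+\gamma)$ | Oracle |
|---|---|---|---|---|---|
| $0.1$ | $0.22$ | $1.00$ | $0.78$ | $1-2\times10^{-11}$ | $1$ |
| $0.5$ | $0.43$ | $0.95$ | $0.52$ | $0.92$ | $1$ |
| $1$ | $0.57$ | $0.78$ | $0.21$ | $0.84$ | $1$ |
| $\to\infty$ | $2/3$ | $2/3$ | $0$ | $4/5$ | $1$ |

*Table 1: The exponent $x$ in $\mathcal R=\varepsilon^{x+o(1)}$. Larger is better.*

## 5 Discussion

**Better training has an exact limit.** For two states, replacing the moments with the best possible parameters raises the exponent from $\beta-\alpha$ to $2/(2+\gamma)$, and no further. The remaining gap is tiny in low noise. It is largest in high noise, the setting that motivated PSHMM.

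**The true simplex is too tight.** With a margin of $\varepsilon^{x}$, Theorems 1 and 2 give the optimal two-state exponent $1-\gamma\min\{x,1/(2+\gamma)\}$. A fixed margin removes the polynomial loss. Our construction uses tuned parameters, and we do not claim that moment estimates achieve the same result.

**Scope of the results.** Our statements concern $\varepsilon\to0$, so they do not conflict with the simulations of Ma and Rodu (2023). Theorem 1 does not cover parameters that change during forecasting, nonlinear kernels, or dimension above two. The best exponent over all parameter values for $S\ge3$ remains open.

# SUPPLEMENTAL MATERIALS

## A Proof of Lemma 1

Under $\mathrm P_1$ we have $\Theta=v/u$, where $u,v$ are independent $N(\sqrt\chi,1/2)$. The law of $\Theta$ under $\mathrm P_2$ is that of $-\Theta$ under $\mathrm P_1$. Under either law, $1/\Theta$ is distributed as $\Theta$. Let $f$ be the density of $\Theta$ under $\mathrm P_1$, and let $\tilde f(t)=\mathrm{p.v.}\,\mathrm E_1(\Theta-t)^{-1}$.

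**Step 1: a Poisson identity.** Let $R$ be a real Möbius map with negative determinant, so that it sends the upper half-plane to the lower one. For $y>0$ and $0<s<1$, we claim that
$$\mathrm E_1R(\Theta)_+^s=\mathrm{Re}\,R(iy)^s+\frac{\sin\pi s}{\pi}\int_{\{R<0\}}|R(t)|^s\Big[\tilde f(t)+\frac t{t^2+y^2}-\pi\cot(\pi s)f(t)\Big]dt, \tag{11}$$
where the principal branch is used.

Consider the function
$$\mathcal H(z)=\mathrm E_1\frac{y^2+\Theta z}{iy(\Theta-z)},$$
which has $\mathcal H(iy)=1$. Map the half-plane to the disc, sending $iy$ to $0$. Then $\mathcal H$ is the Herglotz integral of a smooth density, so it is bounded and continuous up to the boundary. Its boundary values are
$$\mathcal H(t)=\frac{t^2+y^2}{y}\Big(\pi f(t)-i\Big[\tilde f(t)+\frac t{t^2+y^2}\Big]\Big).$$
Since $s<1$, the function $R^s\mathcal H$ lies in the Hardy space $H^1$ of the disc. The Poisson formula gives
$$R(iy)^s=\int R(t)^s\,\mathcal H(t)\,\frac{y\,dt}{\pi(t^2+y^2)}.$$
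Where $R<0$, the boundary value of $R^s$ is $e^{-i\pi s}|R|^s$. Taking real parts yields (11).

**Step 2: computing $f$ and $\tilde f$.** Put $x=2t/(1+t^2)$ and $x'=(1-t^2)/(1+t^2)$, so that $x^2+x'^2=1$. Define
$$g(z)=e^{-z}+2z\int_0^1e^{-z\tau^2}d\tau,\qquad j(z)=\int_0^1e^{z\tau^2}d\tau.$$
Integration by parts gives
$$g'(z)=\int_0^1e^{-z\tau^2}d\tau,\qquad g(z)\ge2zg'(z),\qquad j(z)+2zj'(z)=e^z\qquad(z\ge0). \tag{12}$$

The variables $\xi=(v-tu)/\sqrt{1+t^2}$ and $\xi'=(u+tv)/\sqrt{1+t^2}$ are independent Gaussians of variance $1/2$. Their means $\bar\xi,\bar\xi'$ satisfy $\bar\xi^2=\chi(1-x)$, $\bar\xi'^2=\chi(1+x)$ and $\bar\xi\bar\xi'=\chi x'$. Also
$$\frac{\xi'}{\xi}=t+\frac{1+t^2}{\Theta-t}.$$

The density of $\xi/\xi'$ at zero is therefore $(1+t^2)f(t)$. It also equals the density of $\xi$ at zero times $\mathrm E|\xi'|$, and $\mathrm E|\xi'|=g(\bar\xi'^2)/\sqrt\pi$. Next, the Hilbert transform of a Gaussian is Dawson's integral: $\mathrm{p.v.}\,\mathrm E\,\xi^{-1}=2\bar\xi e^{-\bar\xi^2}j(\bar\xi^2)$. Shifting a symmetric truncation of $\xi'/\xi$ by $t$ does not change its principal value, because its density decays quadratically. We obtain
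$$\pi(1+t^2)f(t)=\mathsf F(x):=e^{-\chi(1-x)}g(\chi(1+x)),$$
$$(1+t^2)\tilde f(t)+t=x'\mathsf J(x),\qquad\mathsf J(x):=2\chi e^{-\chi(1-x)}j(\chi(1-x)).$$
Definition (2) says that $k:=\cot\pi\gamma=\mathsf J(0)/\mathsf F(0)=2\chi j(\chi)/g(\chi)$.

**Step 3: the one-variable inequality.** Write $k\mathsf F(x)-\mathsf J(x)=e^{-\chi(1-x)}Q(x)$. Then $Q(0)=0$ and
$$Q'(x)=\int_0^1e^{-\chi x\tau^2}\big(k\chi e^{-\chi\tau^2}+2\chi^2\tau^2e^{\chi\tau^2}\big)d\tau.$$
Let $B=e^{-\chi}Q'(0)>0$. By (12), $kg'(\chi)\le j(\chi)$. Hence
$$e^\chi B=\chi\big(kg'(\chi)+2\chi j'(\chi)\big)\le\chi e^\chi,$$
that is, $B\le\chi$.

We have $Q'(x)\ge e^{-\chi x}Q'(0)$ for $x\ge0$, and the reverse inequality for $x\le0$. Integrating from $0$ gives
$$k\mathsf F(x)-\mathsf J(x)\ge B\,\frac{e^{\chi x}-1}{\chi},\qquad-1\le x\le1. \tag{13}$$

Choose $y=(1+2B)^{-1/2}$. With $s=\gamma$, the bracket in (11), multiplied by $1+t^2$, equals
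$$x'\mathsf J(x)-k\mathsf F(x)+\frac{Bx}{1+B(1-x')}. \tag{14}$$
We show that (14) is never positive.

- If $x\ge0$, it is at most $\mathsf J-k\mathsf F+Bx$, which is nonpositive by (13).
- If $x<0$ and $x'\le0$, all three terms are nonpositive.
- Suppose $x<0$ and $x'>0$. For $z\ge0$ we have $1-e^{-z}\le z/(1+z/2)$. Together with (13), this gives
$$x'\mathsf J-k\mathsf F\le x'(\mathsf J-k\mathsf F)\le\frac{x'B|x|}{1+\chi|x|/2}.$$
It remains to check that $x'(1+B(1-x'))\le1+\chi|x|/2$. This holds because $B\le\chi$ and $x'(1-x')=x^2x'/(1+x')\le|x|/2$.

By (11), every real Möbius map $R$ with negative determinant therefore satisfies
$$\mathrm E_1R(\Theta)_+^\gamma\le|R(iy)|^\gamma. \tag{15}$$

**Step 4: part (a).** If $a$ and $b$ are parallel, the ratio is constant, and $\lambda=|a|/|b|$ works. Otherwise the ratio is a Möbius function $R(\Theta)$. Replacing $R(t)$ by $R(1/t)$ preserves both laws, so we may assume that the determinant is negative.

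Put $\lambda=|R(iy)|$. Evaluation at $iy$ defines a norm on real affine functions, so $\lambda$ is within a constant factor of $|a|/|b|$. The first inequality is (15). The second is (15) applied to $t\mapsto1/R(-t)$. That map also has negative determinant, and its modulus at $iy$ is $1/\lambda$.

**Step 5: part (b).** The map $R(t)=(t+\delta)/(t-\delta)$ has negative determinant and is negative exactly on $(-\delta,\delta)$. The number $R(iy)$ has modulus one and argument $O(\delta)$, so $\mathrm{Re}\,R(iy)^s\ge1-C\delta^2$.

At $t=0$, the bracket in (11) is $\mathsf F(0)(\cot\pi\gamma-\cot\pi s)>0$. It is continuous, and $|R|\ge1$ on $(0,\delta)$. Hence for small $\delta$,
$$\mathrm E_1R_+^s\ge1+c\delta-C\delta^2>1.$$

Finally, $\log|R(t)|$ is odd and positive for $t>0$. Since $\mathsf F$ is increasing, $f(t)>f(-t)$ for $t>0$. Thus $\mathrm E_1\log|R|>0$. ∎

## B Proofs of Lemmas 2 and 3

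**Proof of Lemma 2.** The claims are immediate when $R$ is constant. Otherwise $R$ is Cauchy under $\mathrm P_0$, with density $\rho\sin\theta/(\pi|t-\rho e^{i\theta}|^2)$, where $\theta\in(0,\pi)$ is the angle between $a$ and $b$. This is the complex parametrization of McCullagh (1996). We have $\mathrm P_0(R<0)=\theta/\pi$.

For (a), if $\rho>x$, the density on $[-x,x]$ is at most $1/(\pi(\rho-x))$. So $\rho-x\le8x/\pi$.

For (b), bound the density below by $\rho\sin\theta/(\pi(t+\rho)^2)$ and use $\sin\theta=\sin\pi k\ge2k$.

Part (c) is trivial for $x<2\rho$. For $x\ge2\rho$, bound the density above by $\rho\theta/(\pi(|t|-\rho)^2)$ and integrate. ∎

**Proof of Lemma 3.** If the supremum were a finite number $A$, then for every $N$,
$$\big(\mathrm E(R_1)_+^{s'}\big)^N\le1+A\int_1^\infty s'\Lambda^{s'-1-s}\,d\Lambda.$$
The right side is finite and does not depend on $N$, while the left side is unbounded. ∎

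## C Proof of Lemma 4

The coordinates of $u=\mathbf Ty$ sum to one. Hence $\mathrm{Proj}(u)_l=(u_l-\zeta)_+$ for a threshold $\zeta$ with $0\le\zeta\le\sum_l(u_l)_-$. Also $u_l=(1-\frac{S\varepsilon}{S-1})y_l+\frac\varepsilon{S-1}$. It follows that
$$p_l'\le(y_l)_++\varepsilon,\qquad p_k'\ge(1-2\varepsilon)y_k-\sum_l(y_l)_-\quad\text{if }y_k\ge0. \tag{16}$$

Let $l\ne j$ and $0<s<1$. The moment $\mathrm E_i(X_l/X_j)_+^s$ equals $\varphi(s)$ if $l=i$, equals $\varphi(-s)$ if $j=i$, and equals $\varphi_0(s)$ otherwise.

**Part (a).** By (16),
$$\mathrm E_i(p_l')^s\le p_l^s\,\mathrm E_i\big(X_l/(X\cdot p)\big)_+^s+\varepsilon^s.$$
The expectation on the right is continuous in $p$. Indeed, $|X|/|X\cdot p|$ has moments of each order in $(0,1)$ bounded uniformly over the simplex, which gives uniform integrability. At $p=e_j$ the expectation is less than one, because $s<\theta_j$. Summing over $l\ne j$ proves the claim.

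**Part (b).** With positive probability, $X_l/X_j\in(-c_1,0)$ for all $l\ne j$. On this event $(X\cdot p)/X_j>0$, so $y_l\le0$ for $l\ne j$. Now apply (16).

**Part (c).** Write $R=X_k/X_j$, and call the indices outside $\{j,k\}$ *inactive*. We have $\mathrm E_iR_+^{s'}>1$ for $s'\in(\theta_j,1)$. By Lemma 3 there are constants $N$ and $\Lambda,\Gamma>1$ such that, with probability at least $\Lambda^{-s}$, a block of $N+1$ inputs has these properties:

- at every step, $R\ge1/\Gamma$ and $|X_l/X_j|\le\Gamma$ for all $l$;
- the product of the $N+1$ values of $R$ is at least $2\Lambda$;
- at the last step, $X_l/X_j<0$ for every inactive $l$.

To see this, append to the block of Lemma 3 one step with $R\ge1$ and the required signs. That step and the factor $2$ cost only a constant, which the infinite supremum absorbs. Then take $\Gamma$ large.

Call $p$ *good* if $p_k\ge L\varepsilon$ and $p_l\le\varepsilon$ for every inactive $l$. Suppose that such a block starts at a good point with $p_k\le c_1$, where $c_1$ is a small constant. Induction using (16) shows that, throughout the block,
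$$\sum_{l\ne j}p_l\le Cc_1,\qquad\frac{X\cdot p}{X_j}=1+O(c_1),\qquad p_l\le C\varepsilon\ \text{ for inactive }l.$$
The constants here do not depend on $c_1$ or $L$.

Only inactive $y_l$ can be negative, so each step gives $p_k'\ge(1-Cc_1)Rp_k-C\varepsilon$. For $c_1$ small and $L$ large, the block therefore multiplies $p_k$ by at least $\Lambda$. Its last step returns the inactive weights to at most $\varepsilon$, so it ends at a good point.

A run of at most $\log(1/\varepsilon)/\log\Lambda+1$ blocks thus gives $p_k>c_1$, and it has probability at least $c\varepsilon^s$. By part (b), the next step enters $A_k$ with probability at least $c$.

It remains to reach a good point from $A_j$ with probability at least $c$. Two steps suffice.

1. Require $X_l/X_j\in(0,1)$ for all $l\ne j$. No projection occurs, and afterwards $\varepsilon/(S-1)\le p_l\le3\varepsilon$ for $l\ne j$.
2. Require $R\in(L',2L')$ and $X_l/X_j\in(-1,0)$ for every inactive $l$. By (16), the inactive weights are then at most $\varepsilon$, and $p_k\ge L'\varepsilon/(4S)-6S\varepsilon$.

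For a large enough constant $L'$, the resulting point is good. ∎
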